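\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib,palatino}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}[1]{V^{(#1)}}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{Sharp Competition Thresholds for Free Samples in Data Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the free-trial game of Ananthakrishnan, Fallah, and Jordan, in which each of $K$ data sellers commits to at most $M$ free samples before a buyer procures data by auction. They show that maximal disclosure is the only pure equilibrium once $K$ is large, by an argument that needs $K$ to be exponential in $M$. We show that the threshold can be taken independent of $M$, and we find its exact asymptotics in the ratio $r$ of the high to the low noise level. Uniformly over $M\ge3$, it equals $(1+o(1))Cr^{3/10}$ for an explicit constant $C$. Above it the game is dominance solvable, so uniqueness extends to mixed and correlated equilibria. Below it there is a strict equilibrium with less disclosure. For maximal disclosure merely to be an equilibrium, $\Theta(\log r)$ sellers are enough, and we determine this number up to an additive constant. Finally, we extend large-market uniqueness from the approximately optimal auction to the exactly optimal one.
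\end{abstract}

\section{Introduction}
A buyer of data can rarely judge its quality before paying. Free samples help, but a seller may prefer to withhold them, since a buyer who suspects that the data are noisy orders more of them. Competition works against this motive. This paper asks how much competition is needed to overcome it.

We use the model of \citet{AFJ}, hereafter AFJ. Each of $K$ sellers has Gaussian data with standard deviation $\sigma_L$ or $\sigma_H$ and a private cost per sample. Before learning either, it commits to a trial of at most $M$ free samples. The buyer inspects the trials and runs a procurement auction. The main theorem of AFJ (their Theorem~2) says that, for each choice of parameters, there is a $\bar K$ beyond which the only pure equilibrium is for every seller to offer $M$ samples.

That theorem does not estimate $\bar K$. Writing $r=\sigma_H/\sigma_L$, its uniqueness argument takes effect only when $K$ is at least of order $r^{4(M-4)}$, as we explain in Section~\ref{sec:max}. This leaves open whether a generous cap on trials puts the conclusion out of reach of any real market. The theorem also does not cover mixed equilibria. Our first result settles both points and identifies the threshold.

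\paragraph{Theorem 1 (Informal)}
Beyond a number of sellers that does not depend on $M$, iterated deletion of strictly dominated strategies leaves only maximal disclosure. As $r\to\infty$, the threshold for uniqueness is $(1+o(1))C_2r^{3/10}$ for every $M\ge3$, and $(1+o(1))C_0r^{1/4}$ for $M=2$. Both constants are explicit.

\medskip
The exponent comes from trials of two samples. However favorable two samples look, the posterior variance stays at least of order $r\sigma_L^2$, which inflates the order by a factor of order $\sqrt r$. If all sellers offer two samples, each wins with probability $1/K$ at a margin of order $K^{-2/3}$. A seller who adds a third sample almost always wins when its data are good, but it then receives an order of constant size. The two payoffs balance when $\sqrt r\,K^{-5/3}$ is of order one.

Our second result describes the market below this threshold.

\paragraph{Theorem 2 (Informal)}
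For large $r$, only the sizes $0$, $2$, and $M$ occur in symmetric pure equilibria. Size $0$ occurs up to about $C_0r^{1/4}$ sellers. Size $2<M$ occurs from $\Theta(\log r)$ up to about $C_2r^{3/10}$ sellers. Size $M$ occurs from $\Theta(\log r)$ sellers onward. The logarithmic boundaries are determined up to an additive constant.

\medskip
The logarithm appears because a silent seller can beat disclosing rivals essentially only when all of them have poor data. That event is exponentially unlikely in $K$ and pays an amount of order $r$. The classification agrees qualitatively with the simulations of AFJ, in which the only intermediate equilibrium detected has two samples.

Both theorems use the rounded, approximately optimal auction of AFJ and add a smoothness condition on the cost distribution. For a fixed cap, neither is needed for uniqueness.

\paragraph{Theorem 3 (Informal)}
Under the assumptions of AFJ alone, large markets are dominance solvable, and this remains true when the buyer runs the exactly optimal integer auction.

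\subsection{Related Work}

\paragraph{Data markets and free samples.}
\citet{BB} survey markets for information, and \citet{DM} study a data seller's provision of free samples. \citet{HWB} procure data of unknown quality using a statistical test after delivery. The closest work is AFJ. We take from it the model, the rounded auction, the tradeoff between winning more often and selling more, and the observation that each trial size imposes a floor on the posterior variance which a longer trial can undercut. The gaps between these floors vanish exponentially, so our bound for large $M$ needs a different argument, based on a stochastic ordering of posteriors. Our Theorem~\ref{thm:phase}(i) also sharpens their Theorem~1, which exhibits an equilibrium without trials for suitably chosen priors and variances.

\paragraph{Competition and disclosure.}
That competition promotes disclosure is a familiar theme. \citet{Ivanov} obtains full disclosure as the unique symmetric equilibrium with sufficiently many sellers of differentiated products. \citet{GK}, \citet{AK}, and \citet{HKB} study competition with flexible signals, and \citet{BMSW} bound its inefficiency. Those results do not give the thresholds found here, which depend on the sampling technology and on the fact that good news shrinks the order.

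\section{Model}
There are $K\ge2$ sellers. Seller $i$ can supply i.i.d.\ draws from $N(\theta,\sigma_i^2)$, where $\sigma_i=\sigma_L$ with probability $\mu\in(0,1)$ and $\sigma_i=\sigma_H>\sigma_L$ otherwise. Its cost per sample $c_i$ has cdf $F$ and density $f$ on $[c_{\min},c_{\max}]$, with $c_{\min}>0$. All qualities and costs are independent. The virtual cost is $\psi(c)=c+F(c)/f(c)$. We put
\[
r=\sigma_H/\sigma_L,\qquad R=r^2,\qquad \kappa=(1-\mu)/\mu .
\]

\paragraph{Timing and information.}
Sellers first choose trial sizes $m_i\in\{0,2,3,\dots,M\}$ simultaneously, where $M\ge2$. Qualities and costs are then drawn. The buyer sees the size and sample variance of each trial and computes the posterior mean $\bar\sigma_i^2$ of $\sigma_i^2$. She then collects cost reports, buys $n_i$ fresh samples from seller $i$, and pays $t_i$. Trial samples are not used for estimation.

\paragraph{Beliefs.}
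Let $V_i=\bar\sigma_i^2/\sigma_L^2\in[1,R]$, and write $\V m$ for this variable when the trial size is $m$. Subscripts $L$ and $H$ on $\P$ and $\E$ condition on that seller's own quality. Set
\[
d_m=\frac{m-3}2,\qquad b=\frac{R\log R}{R-1}\in(1,R).
\]
For $m\ge2$, let $T$ be the sample variance times $(m-1)/(2\sigma_L^2)$. It is gamma distributed with shape $d_m+1$, with scale $1$ under $\P_L$ and scale $R$ under $\P_H$. The likelihood ratio of $H$ to $L$ is $R^{Z-1}$, where $Z=T/b-d_m$. Hence
\begin{equation}\label{eq:nu}
\V m=\nu(Z),\qquad \nu(z)=\frac{1+\kappa R^z}{1+\kappa R^{z-1}},\qquad \nu(z)-1\le\min\{\kappa R^z,R\}.
\end{equation}
The support of $\V m$ is $[v_m,R]$, where $v_m=\nu(-d_m)$. Without a trial, $\V0=v_0:=\nu(1)$. The floors $v_m$ strictly decrease in $m$, and as $r\to\infty$,
\[
v_0\sim(1-\mu)r^2,\qquad v_2\sim\kappa r,\qquad v_3\to1+\kappa,\qquad v_4\to1 .
\]
Differentiating \eqref{eq:nu} gives
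\begin{equation}\label{eq:slope}
\frac{d\log V}{dT}=\Big(1-\frac1V\Big)\Big(1-\frac VR\Big)\in(0,1),\qquad\text{so}\qquad \V m\le v_me^T .
\end{equation}
The posterior probability of $L$ is $(R-V)/(R-1)$, and $\E V=v_0$. Therefore
\begin{equation}\label{eq:measure}
\E[g(V)]=\mu\,\E_L\Big[\frac{R-1}{R-V}\,g(V)\Big],\qquad (1-\mu)\E_H[R-V]=\mu\,\E_L[V-1].
\end{equation}

\paragraph{Utility functions.}
Seller $i$ earns $t_i-c_in_i$. With optimal estimation weights, the buyer's loss is $(\sum_in_i/\bar\sigma_i^2)^{-1}+\lambda\sum_it_i$, where $\lambda>0$.

\paragraph{Solution concept.}
Fixing the buyer's auction gives a finite game among the sellers, with ex-ante payoffs $\bar U_i(\bm m)$. We call the profile in which everyone chooses $m$ \emph{all-$m$}. The game is \emph{solvable} if successive rounds of deleting sizes that are strictly dominated, possibly by lotteries, leave only $M$. In a solvable game, all-$M$ is a strict equilibrium. It is also the only Nash equilibrium, pure or mixed, the only correlated equilibrium, and the only rationalizable profile.

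\section{The Mechanism Design Subproblem}
Our first assumption collects the hypotheses of AFJ's Theorem~2.

\begin{assumption}[Regular costs]\label{a:reg}
The function $\psi$ is non-decreasing, $f$ lies between two positive constants, and $\sigma_L\ge3\sqrt{\lambda\psi(c_{\max})}$.
\end{assumption}

\begin{assumption}[Smooth costs]\label{a:smooth}
On $[c_{\min},c_{\max}]$, the density $f$ is continuously differentiable and $\psi'>0$.
\end{assumption}

Assumption~\ref{a:smooth} holds for every positive, continuously differentiable, log-concave density, including the uniform, truncated normal, and truncated exponential densities. Define
\[
A=\frac{\sigma_L}{\sqrt{\lambda c_{\min}}},\qquad y(c)=\frac{\psi(c)}{c_{\min}},\qquad \rho=y(c_{\max}),\qquad Y_i=y(c_i)\in[1,\rho].
\]
Assumption~\ref{a:reg} gives $A\ge3\sqrt\rho$.

By \citet{Myerson}, an allocation rule is Bayesian implementable exactly when each seller's expected quantity is non-increasing in its cost. The cheapest individually rational payments that implement it have expectation $\E[n_i\psi(c_i)]$. Thus $\bar U_i=\E[n_iF(c_i)/f(c_i)]$, and the buyer's expected loss is $\lambda c_{\min}$ times the expectation of
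\begin{equation}\label{eq:loss}
\frac{A^2}{\sum_in_i/V_i}+\sum_in_iY_i .
\end{equation}

The \emph{rounded auction} of AFJ (their Proposition~1) minimizes \eqref{eq:loss} over real quantities and rounds down. It selects a seller with the lowest \emph{score} $V_iY_i$, breaking ties uniformly, and buys $\lfloor A\sqrt{V_i/Y_i}\rfloor$ samples from it. We use this auction until Section~\ref{sec:exact}.

Let $S$ be the lowest score among the rivals of seller $i$. Under Assumption~\ref{a:smooth} ties have probability zero, so
\[
\bar U_i(\bm m)=\E\big[u_S(\V{m_i})\big],\qquad
u_s(v):=\int_{c_{\min}}^{c_{\max}}\Big\lfloor A\sqrt{v/y(c)}\Big\rfloor F(c)\,\ind\{vy(c)<s\}\,dc .
\]
We write $\lesssim$, $\gtrsim$, and $\asymp$ for comparisons up to positive constant factors. Since $\log y(c)\asymp F(c)\asymp c-c_{\min}$,
\begin{equation}\label{eq:basic}
\P(\log Y\le t)\asymp t\quad(0<t\le1),\qquad
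u_s(v)\asymp\sqrt v\,\min\{1,\log(s/v)\}^2\quad(1\le v<s).
\end{equation}
Also $u_s(v)=0$ for $v\ge s$, and $u_\infty(v)\sim AB\sqrt v$ as $v\to\infty$, where $B=\int F(c)y(c)^{-1/2}dc$.

\section{Free-Sample Equilibria}
Throughout, $F,\mu,\lambda,\sigma_L$ are fixed, and $r$ varies through $\sigma_H$. With $f_0=f(c_{\min})$ and $\beta=2\mu f_0c_{\min}/(3\sqrt\pi)$, define
\begin{align*}
w_0&=A\sqrt{1-\mu}/f_0, & g_2&=AB\sqrt{2\mu(1-\mu)}, & C_0&=(w_0/g_2)^{1/2},\\
w_2&=\tfrac15\Gamma(\tfrac83)Ac_{\min}\sqrt\kappa\,\beta^{-2/3}, & g_3&=\mu\int_0^\infty u_\infty(1+\kappa e^t)e^{-t}dt, & C_2&=(w_2/g_3)^{3/5}.
\end{align*}
These constants are positive and finite, and none depends on $r$ or $M$.

\subsection{The maximally informative equilibrium}\label{sec:max}

\begin{theorem}[Sharp threshold for uniqueness]\label{thm:main}
Let Assumptions~\ref{a:reg} and~\ref{a:smooth} hold.
\begin{enumerate}
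\item For every $r>1$ there is a $\bar K$ such that the game is solvable for all $K\ge\bar K$ and all $M\ge2$.
\end{enumerate}
Let $K^*=C_2r^{3/10}$ if $M\ge3$, and $K^*=C_0r^{1/4}$ if $M=2$. For every $\eps\in(0,1)$ there is an $r_0$ such that, for all $r\ge r_0$ and all $M\ge2$:
\begin{enumerate}[resume]
\item if $K\ge(1+\eps)K^*$, the game is solvable in at most four rounds;
\item if $2\le K\le(1-\eps)K^*$, there is a strict equilibrium other than all-$M$.
\end{enumerate}
\end{theorem}

For comparison, AFJ use an event of some probability $q$ on which a seller offering $M$ samples beats every possible score of a shorter trial. This event requires $Y\le v_{M-1}\le1+\kappa r^{4-M}$, so $q=O(r^{4-M})$ for $M\ge5$. Their uniqueness step needs $(1-q)^{K^{1/4}}$ to be small, and hence needs $K=\Omega(r^{4(M-4)})$.

We prove (i) and (ii) now. Part (iii) follows from Theorem~\ref{thm:phase} below.

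\subsubsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}
We treat two regimes together.
\begin{itemize}
\item \emph{Regime I:} $r>1$ is fixed and $K$ is sufficiently large. Constants may depend on $r$.
\item \emph{Regime II:} $r$ is sufficiently large and $K\ge\sqrt{\log r}$. Constants do not depend on $r$.
\end{itemize}
Constants, and the meaning of ``sufficiently large,'' never depend on $K$, on $M$, or on the sizes chosen. Put $\xi=(be^{1-b})^{1/2}$. In both regimes $K$ is large, $b\lesssim K^2$, and $\xi$ is at most a constant smaller than $1$. In Regime~II, $\xi=O(\sqrt{\log r}/r)$. Lemmas~\ref{l:conc}--\ref{l:long} hold in both regimes.

\paragraph{Comparing long trials.}
The gain from lengthening a long trial is exponentially small in its size. We show that the possible loss is small on the same scale, which is the number $a_m$ in the next lemma.

\begin{lemma}[Concentration of the posterior]\label{l:conc}
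For $m\ge4$, the $\P_L$-density of $Z$ is
\[
q_m(z)=a_m(1+z/d_m)_+^{d_m}e^{-bz},\qquad\text{where}\quad a_{m+1}\le\xi a_m,\quad a_m\le b\xi^{m-3}.
\]
Moreover, $\E_L[\V m-1]\lesssim a_m$. As $r\to\infty$, this is $O(r^{-3/4})$ uniformly in $m\ge4$.
\end{lemma}
\begin{proof}
Write $d=d_m$. A change of variables gives the density with $a_m=b\xi^{2d}\,d^de^{-d}/\Gamma(d+1)$. The factor $d^de^{-d}/\Gamma(d+1)$ is the maximum of the gamma density with shape $d+1$. It equals $1$ at $d=0$ and is non-increasing in $d$, because convolution cannot raise the maximum of a density. This proves both bounds on $a_m$.

Next use \eqref{eq:nu}, $(1+z/d)_+^d\le e^z$, and $b-\log R=b/R$. Splitting the integral at $z=1$ gives
\[
\E_L[\V m-1]\le a_m\int\min\{\kappa R^z,R\}e^{(1-b)z}dz\le e\,a_m\Big(\frac{\kappa}{1-b/R}+\frac1{b-1}\Big)\lesssim a_m .
\]
Finally, $a_m\le b\xi=O((\log r)^{3/2}/r)$.
\end{proof}

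Let $\delta_K=e^{-K^{2/3}}$. If $d_m\le2\sqrt K$, then
\begin{equation}\label{eq:ball}
\P_L(T\le1/K)\ge\frac{e^{-1}K^{-d_m-1}}{\Gamma(d_m+2)}=e^{-O(\sqrt K\log K)}\ge\delta_K .
\end{equation}

\begin{lemma}[Guaranteed utility of the longest trial]\label{l:secure}
For every profile of the rivals, $\P(S\ge v_Me^{2/K})\gtrsim1$ and $\bar U_i(M,\bm m_{-i})\gtrsim K^{-2}\delta_K$.
\end{lemma}
\begin{proof}
Every rival has $V_j\ge v_M$. By \eqref{eq:basic}, all rivals have $Y_j\ge e^{2/K}$ with probability $(1-O(1/K))^{K-1}\gtrsim1$.

We also have $\P_L(\V M\le v_Me^{1/K})\ge\delta_K$. For $d_M\le2\sqrt K$ this follows from \eqref{eq:slope} and \eqref{eq:ball}. For larger $d_M$, Lemma~\ref{l:conc} and Markov's inequality bound the complementary probability by $O(Kb\xi^{4\sqrt K})=o(1)$. When both events occur, $u_S(\V M)\gtrsim K^{-2}$ by \eqref{eq:basic}.
\end{proof}

\begin{lemma}[Stochastic ordering of favorable posteriors]\label{l:order}
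There is a constant $m_1\ge4$, equal to $4$ in Regime~II, such that for $m_1\le m<M$ the function
\[
\Delta(v)=\P_L(\V M\le v)-\P_L(\V m\le v)
\]
is nonnegative for $v\le v_3$, and satisfies $\Delta(v)\gtrsim K^{-2}\delta_Ka_m$ for $v_Me^{1/K}\le v\le v_3$.
\end{lemma}
\begin{proof}
For $m'>m$ let $D_{m,m'}(z)=\int_{-\infty}^z(q_{m'}-q_m)=\int_z^\infty(q_m-q_{m'})$. Then $\Delta(\nu(z))=D_{m,M}(z)$, and $\nu(z)\le v_3$ means $z\le0$. By Lemma~\ref{l:conc},
\[
D_{m,m'}(0)\ge a_m\Big(\int_0^\infty(1+z/d_m)^{d_m}e^{-bz}dz-\frac{\xi}{b-1}\Big).
\]
The integral is at least $1/b$ and tends to $1/(b-1)$ as $m\to\infty$. In Regime~I the bracket is thus bounded below by a positive constant for all $m\ge m_1$, if $m_1$ is large. In Regime~II it is at least $1/(2b)$ for all $m\ge4$. In both cases,
\begin{equation}\label{eq:D0}
D_{m,m'}(0)\gtrsim K^{-2}a_m .
\end{equation}

For $z\le-d_m$ we have $q_m(z)=0$. On $(-d_m,0]$,
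\[
\frac{d}{dz}\log\frac{q_{m'}(z)}{q_m(z)}=\frac{z(d_{m'}-d_m)}{(d_{m'}+z)(d_m+z)}\le0 .
\]
So on $(-\infty,0]$ the difference $q_{m'}-q_m$ can change sign only from positive to negative, and
\begin{equation}\label{eq:uni}
D_{m,m'}(z)\ge\min\{D_{m,m'}(z'),D_{m,m'}(0)\}\qquad(z'\le z\le0).
\end{equation}
Letting $z'\to-\infty$ proves nonnegativity. Applying this to the pair $(m',M)$ shows that $D_{m,M}\ge D_{m,m'}$ on $(-\infty,0]$ whenever $m<m'\le M$.

Now let $\nu(z)\in[v_Me^{1/K},v_3]$. By \eqref{eq:slope}, $z\ge-d_M+1/(bK)$. By \eqref{eq:nu}, $\kappa R^z\ge1/K$, so $|z|=O(\log K)$. There are two cases.

If $d_m\ge\sqrt K$, use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. For $x\in[z,0]$ it gives $q_M(x)/q_m(x)\le\xi e^{x^2/d_m}\le1$. Thus $D_{m,M}(z)\ge D_{m,M}(0)$, and \eqref{eq:D0} applies.

If $d_m<\sqrt K$, choose $m'\in(m,M]$ with $d_{m'}=\min\{d_M,\lceil\sqrt K\rceil\}$, and put $z'=-d_{m'}+1/(bK)$. The two bounds on $z$ give $z'\le z$. Also $z'\le-d_m$, so \eqref{eq:ball} for size $m'$ gives $D_{m,m'}(z')\ge\delta_K$. Since $a_m\le b\lesssim K^2$, the claim follows from \eqref{eq:D0} and \eqref{eq:uni}.
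\end{proof}

The next lemma shows that, against a low rival score, a seller gains from a lower posterior variance. This holds despite the smaller order and the rounding.

\begin{lemma}[Slope of the seller's utility]\label{l:rent}
The functions $u_s$, for $s\in[1,\infty]$, are uniformly Lipschitz on $[1,\infty)$. There is a constant $\eta\in(0,\min\{1,v_3-1\}]$ such that, for $s\le1+\eta$, the function $\phi_s(v)=\frac{R-1}{R-v}u_s(v)$ satisfies $-\phi_s'(v)\gtrsim s-v$ for almost every $v\in(1,s)$.
\end{lemma}
\begin{proof}
Let $\Phi(x)=\int F(c)\ind\{y(c)<x\}dc$ and $h(x)=x\Phi'(x)$. Since $\Phi'(y(c))=F(c)/y'(c)$, the function $\Phi$ is Lipschitz, and $h$ is bounded and vanishes outside $[1,\rho]$. Also $h(x)/(x-1)$ has a positive limit as $x\downarrow1$. Counting the purchased samples one at a time,
\[
u_s(v)=\sum_{j\ge1}\Phi\big(\min\{s/v,\,A^2v/j^2\}\big).
\]
Only indices $j<A\sqrt v$ contribute, and each term has derivative at most $\sup h/v$ in absolute value. This proves the Lipschitz claim.

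Choose $h_0>0$ and $\eta<\min\{\rho-1,1/A\}$ so that $h_0\le h(x)/(x-1)\le2h_0$ on $(1,1+\eta]$. Let $1<v<s\le1+\eta$. Each $j\le Av/\sqrt s$ contributes $-h(s/v)$ to $vu_s'(v)$, and there are at least three such $j$ because $A\ge3\sqrt\rho$. The other contributing indices lie in $(Av/\sqrt s,A\sqrt v)$, an interval of length at most $A\eta<1$. There is at most one of them, and it contributes at most $2h_0(s/v-1)$. Hence
\[
-u_s'(v)\ge h_0(s-v)/v^2\ge h_0(s-v)/4 .
\]
Finally, $\phi_s'=\frac{R-1}{R-v}\big(u_s'+\frac{u_s}{R-v}\big)$, and $u_s(v)\lesssim\eta(s-v)$ by \eqref{eq:basic}. Both $R-1$ and $v_3-1$ are bounded away from zero, so decreasing $\eta$ completes the proof.
\end{proof}

\begin{lemma}[The longest trial beats other long trials]\label{l:long}
There is a constant $m_*\ge4$, equal to $4$ in Regime~II, with the following property. If every rival chooses at least $m_*$, then $\bar U_i(M,\bm m_{-i})>\bar U_i(m,\bm m_{-i})$ for all $m_*\le m<M$.
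\end{lemma}
\begin{proof}
By Lemma~\ref{l:conc}, choose $m_*\ge m_1$ so that $\E_L[\V k-1]\le\eta/6$ for all $k\ge m_*$. In Regime~II, $m_*=4$ works. With probability bounded away from zero, a given rival then has both $V_j$ and $Y_j$ at most $1+\eta/3$. Hence $\P(S>1+\eta)\le e^{-\Omega(K)}$.

Put $\Lambda(s)=\E u_s(\V M)-\E u_s(\V m)$. Let $V^*\in\{1,R\}$ be the seller's true normalized variance. By \eqref{eq:measure}, $\E|\V k-V^*|=2\mu\E_L[\V k-1]$. Lemmas~\ref{l:conc} and~\ref{l:rent} therefore give $|\Lambda(s)|\lesssim a_m$ for every $s$.

For $s\le1+\eta$, \eqref{eq:measure} and $\phi_s(s)=0$ give
\[
\Lambda(s)=\mu\int_1^s\big(-\phi_s'(v)\big)\Delta(v)\,dv .
\]
By Lemmas~\ref{l:order} and~\ref{l:rent}, this is nonnegative, and it is $\gtrsim K^{-4}\delta_Ka_m$ if also $s\ge v_Me^{2/K}$. By Lemma~\ref{l:secure}, $\P(v_Me^{2/K}\le S\le1+\eta)\gtrsim1$. Consequently
\[
\E\Lambda(S)\ge a_m\Big(\Omega\big(K^{-4}e^{-K^{2/3}}\big)-O\big(e^{-\Omega(K)}\big)\Big)>0 .\qedhere
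\]
\end{proof}

\paragraph{Removing short trials.}
Let $W_m(J)$ be a seller's utility in a market of $J$ sellers who all choose $m$. By symmetry, $W_m(J)\lesssim r/J$. For $m'>m$, let
\[
G_m(m')=\E\,u_{v_m}(\V{m'})
\]
be the utility of size $m'$ against the best score that size $m$ can produce. We claim that, for $m<m_*$ and all $m'>m$,
\begin{equation}\label{eq:under}
\P(\V{m'}Y<v_m)\gtrsim1\qquad\text{and}\qquad G_m(m')\gtrsim1 .
\end{equation}
Let $m^+$ be the next size after $m$, and let $v'=\sqrt{v_mv_{m^+}}$. The ratio $v_m/v'$ is bounded away from $1$, so by \eqref{eq:basic} it suffices to show $\P_L(\V{m'}\le v')\gtrsim1$. In Regime~I, this probability is positive for each $m'$ and tends to $1$ as $m'\to\infty$ by Lemma~\ref{l:conc}. In Regime~II, Lemma~\ref{l:conc} covers $m'\ge4$. For $m'\in\{2,3\}$, use \eqref{eq:slope} and $v'/v_{m'}\to\infty$.

\begin{lemma}[Deleting the shortest surviving trial]\label{l:short}
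Fix $\eps'\in(0,1)$, and work in Regime~I, or in Regime~II with $K\ge r^{1/8}$. Suppose that only the sizes from $m$ to $M$ remain, where $m<m_*$. Suppose also that some $m'\in(m,M]$ satisfies
\[
W_m(J)\le(1-\eps')G_m(m')\qquad\text{for all }J\in[(1-\eps')K,K].
\]
Then $m$ is strictly dominated by the lottery that plays $m'$ with probability $1-\eps'$ and $M$ otherwise.
\end{lemma}
\begin{proof}
Suppose that $J-1$ rivals choose $m$. Let $P$ be the probability that the other $K-J$ rivals all have scores at least $v_m$. A seller choosing $m$ wins only if this event occurs and, independently, it has the best score in its group of $J$. On the same event, $S\ge v_m$. Therefore
\[
\bar U_i(m,\bm m_{-i})\le P\,W_m(J),\qquad \bar U_i(m',\bm m_{-i})\ge P\,G_m(m').
\]
If $J\ge(1-\eps')K$, the weight on $m'$ already earns at least as much as $m$ does, and the weight on $M$ adds a positive amount. If $J<(1-\eps')K$, then $P\le e^{-\Omega(K)}$ by \eqref{eq:under}, so $m$ earns $O(re^{-\Omega(K)})$. By Lemma~\ref{l:secure}, the weight on $M$ alone earns more.
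\end{proof}

\paragraph{Utilities at a large quality ratio.}
It remains to evaluate $W_m$ and $G_m$. Let $s^*=(1-\mu/2)R$, so that $s^*/v_0$ tends to a constant greater than $1$.

\begin{lemma}[Asymptotic utilities]\label{l:asym}
The following hold as $r\to\infty$.
\begin{enumerate}
\item For all $J\ge1$, $W_0(J)\asymp r/J^2$. Uniformly in $J\ge r^{1/9}$,
\[
W_0(J)\sim w_0rJ^{-2},\qquad W_2(J)\sim w_2\sqrt r\,J^{-5/3},\qquad W_3(J)\to0 .
\]
\item Uniformly in $s\in[v_0,s^*]$, $\E u_s(\V2)\sim g_2\sqrt r$. Uniformly in $s\in[v_2,s^*]$, $\E u_s(\V3)\to g_3$. Finally, $\sup_{m\ge4}\E u_{s^*}(\V m)\le g_3+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $W_0(J)=\int\lfloor A\sqrt{v_0/y(c)}\rfloor F(c)(1-F(c))^{J-1}dc$. Substitute $x=F(c)$. The weight $x(1-x)^{J-1}$ has mass $1/(J(J+1))$ and concentrates at $0$ as $J\to\infty$. This gives both claims on $W_0$.

Under all-$3$, each seller has $T\le1$ and $Y\le e$ with probability bounded away from zero. So the winning score exceeds $e^2v_3$ with probability $e^{-\Omega(J)}$, and $W_3(J)\lesssim1/J+re^{-\Omega(J)}$.

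For $W_2$, consider the joint limit $t\downarrow0$, $r\to\infty$. The derivative in \eqref{eq:slope} tends to $1$ uniformly on $\{\V2\le ev_2\}$, and $T$ has shape $1/2$. Thus
\[
\P(\V2\le v_2e^t)\sim2\big(\mu+(1-\mu)/r\big)\sqrt{t/\pi}\sim2\mu\sqrt{t/\pi}.
\]
Since $\psi'(c_{\min})=2$, the density of $\log Y$ tends to $f_0c_{\min}/2$ at zero, and there $F(c)/f(c)\sim(c_{\min}/2)\log y(c)$. A winner with score at most $v_2e^t$ sells $(1+o(1))A\sqrt{\kappa r}$ samples. Integrating over $x=\log Y$ gives
\begin{align*}
\Pi(t):=\P(\V2Y\le v_2e^t)&\sim\frac{\mu f_0c_{\min}}{\sqrt\pi}\int_0^t\sqrt{t-x}\,dx=\beta t^{3/2},\\
\E u_{v_2e^t}(\V2)&\sim A\sqrt{\kappa r}\,\frac{\mu f_0c_{\min}^2}{2\sqrt\pi}\int_0^tx\sqrt{t-x}\,dx=\tfrac15A\sqrt{\kappa r}\,c_{\min}\beta t^{5/2}.
\end{align*}
So for each $\zeta>0$ there is a fixed $t_0>0$ such that, for $t\le t_0$ and large $r$, the second expectation is within a factor $1\pm\zeta$ of $w_2\sqrt r\,\Pi(t)^{5/3}/\Gamma(8/3)$.

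Let $\tau=\log(S/v_2)$. Then $\Pi(\tau)$ is the minimum of $J-1$ independent uniform variables, so
\[
\E\,\Pi(\tau)^{5/3}=\frac{\Gamma(8/3)\Gamma(J)}{\Gamma(J+5/3)}\sim\Gamma(8/3)J^{-5/3}.
\]
The event $\tau>t_0$ has probability $e^{-\Omega(J)}$. It causes an error $O(re^{-\Omega(J)})$, which is negligible for $J\ge r^{1/9}$. Letting $\zeta\downarrow0$ proves the claim.

(ii) Apply \eqref{eq:measure}. On $\{V<s^*\}$ the weight $(R-1)/(R-V)$ is at most $2/\mu$. The $\P_L$-law of $T$ does not depend on $r$. For fixed $T$, we have $\V2/r\to\kappa e^T$ and $\V3\to1+\kappa e^T$. In each case the weight tends to $1$, and eventually $u_s(V)=u_\infty(V)$ throughout the stated range of $s$. Also $u_s(\V m)\lesssim\sqrt{v_m}\,e^{T/2}$, and $\E_Le^{T/2}=2^{d_m+1}$. Dominated convergence gives the limits $\mu AB\sqrt{2\kappa}=g_2$ and $g_3$. They are uniform because $u_s$ is monotone in $s$.

For $m\ge4$, the Lipschitz bound gives $\frac{R-1}{R-v}u_{s^*}(v)\le u_\infty(1)+O(v-1)$. By Lemma~\ref{l:conc}, $\E u_{s^*}(\V m)\le\mu u_\infty(1)+o(1)\le g_3+o(1)$.
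\end{proof}

\paragraph{Solving the game.}
For part (i), work in Regime~I. Since $W_m(J)\lesssim1/J$ and $G_m(M)\gtrsim1$, Lemma~\ref{l:short} applies with $m'=M$ and $\eps'=1/2$. It deletes the sizes below $\min\{m_*,M\}$ in increasing order. Lemma~\ref{l:long} then deletes all remaining sizes except $M$. No constant depends on $M$.

For part (ii), work in Regime~II and choose $\eps'>0$ with $(1-\eps')^4(1+\eps)>1$. By Lemma~\ref{l:asym}, $G_0(2)\sim g_2\sqrt r$ and $G_2(3)\to g_3$. For $J\ge(1-\eps')K$ we therefore have
\[
\frac{W_0(J)}{G_0(2)}\sim\Big(\frac{C_0r^{1/4}}J\Big)^2,\qquad
\frac{W_2(J)}{G_2(3)}\sim\Big(\frac{C_2r^{3/10}}J\Big)^{5/3},\qquad
\frac{W_3(J)}{G_3(4)}\to0 .
\]
Lemma~\ref{l:short} deletes size $0$ whenever $K\ge(1+\eps)C_0r^{1/4}$, which holds for either value of $K^*$. If $M\ge3$, it next deletes size $2$, because $K\ge(1+\eps)C_2r^{3/10}$. If $M\ge4$, it then deletes size $3$. In a fourth round, Lemma~\ref{l:long} deletes sizes $4,\dots,M-1$. \qed

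\subsection{The uninformative and intermediate equilibria}
We now locate all symmetric pure equilibria for large $r$. Let $\omega=\log\frac1{1-\mu}$ and
\[
k_2=\frac{\frac12\log r+\frac53\log\log r}{\omega},\quad
k_3=\frac{\log r+\frac32\log\log r}{\omega},\quad
k_m=\frac{\log r+2\log\log r}{\omega}\ \ (m\ge4).
\]

\begin{theorem}[Symmetric equilibria]\label{thm:phase}
Let Assumptions~\ref{a:reg} and~\ref{a:smooth} hold. For every $\eps\in(0,1)$ there are $C$ and $r_0$ such that the following hold for all $r\ge r_0$, $M\ge2$, and $K\ge2$.
\begin{enumerate}
\item All-$0$ is a strict equilibrium if $K\le(1-\eps)C_0r^{1/4}$. It is not an equilibrium if $K\ge(1+\eps)C_0r^{1/4}$.
\item For $M\ge3$, all-$2$ is a strict equilibrium if $k_2+C\le K\le(1-\eps)C_2r^{3/10}$. It is not an equilibrium if $K\le k_2-C$ or $K\ge(1+\eps)C_2r^{3/10}$.
\item For $3\le m<M$, all-$m$ is not an equilibrium.
\item All-$M$ is a strict equilibrium if $K\ge k_M+C$. It is not an equilibrium if $K\le k_M-C$.
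\end{enumerate}
\end{theorem}

For large $r$, the equilibrium ranges in (i) and (ii) overlap, so Theorem~\ref{thm:main}(iii) follows. The theorem also shows that, for $M\ge3$, three strict equilibria coexist whenever $\log r\ll K\ll r^{1/4}$.

\subsubsection{Proof of Theorem~\ref{thm:phase}}
Theorem~\ref{thm:main}(ii) covers $K>\sqrt r$, so assume $2\le K\le\sqrt r$. All estimates are for $r\to\infty$, uniformly in $K$ and in the sizes. Write $U(m'\mid m)$ for the utility of size $m'$ when all rivals choose $m$. Let $\gamma_2=5/3$, $\gamma_3=3/2$, and $\gamma_m=2$ for $m\ge4$, and put
\[
X=r(1-\mu)^K,\qquad Q_m=\sqrt{v_m}\,K^{-\gamma_m}.
\]

\begin{lemma}[Utility against symmetric rivals]\label{l:sym}
Suppose that all rivals choose $m$.
\begin{enumerate}
\item For $m'\ge2$, $U(m'\mid m)\le(1-\mu/2)\,U(0\mid m)+\E_Lu_S(\V{m'})$. The last term is $\lesssim\sqrt{v_{m'}}\,\P(S>v_{m'})$.
\item If $m\ge2$, then $\P(S>v_0)\lesssim(1-\mu)^K$ and $U(0\mid m)\asymp X$. If $m\ge3$, then also $\P(S>v_2)\lesssim(1-\mu)^K$.
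\item If $m\ge2$, then $\E_Lu_S(\V m)\lesssim Q_m$. If also $K\ge\sqrt{\log r}$, then $W_m(K)\gtrsim Q_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:slope} for $k\in\{2,3\}$ and Lemma~\ref{l:conc} for $k\ge4$,
\begin{equation}\label{eq:tail}
\E_L\sqrt{\V k}\lesssim\sqrt{v_k},\qquad\text{and hence}\qquad \P_L(\V k\ge x)\lesssim\sqrt{v_k/x}.
\end{equation}

(i) Raising $V$ above $v_0$ shrinks the set of winning costs. It multiplies the order by at most $(1+o(1))(1-\mu)^{-1/2}$. By \eqref{eq:tail}, $\P(\V{m'}\ge v_0)\le1-\mu+o(1)$. This event thus contributes at most $(\sqrt{1-\mu}+o(1))U(0\mid m)$, and $\sqrt{1-\mu}<1-\mu/2$. On the complement, apply \eqref{eq:measure} with $\mu(R-1)/(R-V)\le1$. The bound on the last term follows from \eqref{eq:basic} and \eqref{eq:tail}.

(ii) A score above $v_0$ requires $V>v_0/\rho$. By \eqref{eq:tail}, this has probability at most $1-\mu+O(r^{-1/2})$. Since $K\le\sqrt r$, we get $\P(S>v_0)\lesssim(1-\mu)^K$, and so $U(0\mid m)\lesssim X$. For $m\ge3$, the same argument works with $v_2$ in place of $v_0$. For the lower bound, \eqref{eq:measure} and \eqref{eq:tail} give
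\[
\P_H(\V m\le s^*)\lesssim\frac{\E_H[R-\V m]}R\lesssim\frac{\E_L\V m}R\le\frac{\E_L\sqrt{\V m}}r\lesssim r^{-1/2}.
\]
Hence $\P(S>s^*)\gtrsim(1-\mu)^K$, and $u_{s^*}(v_0)\gtrsim r$ by \eqref{eq:basic}.

(iii) Let $p=1/(\gamma_m-1)$. Under both $\P$ and $\P_L$, the event $\V m\le v_me^t$ has probability $\asymp t^{p-1}$ for $1/(2K)\le t\le1$. For $m\in\{2,3\}$ this holds because $T$ has shape $p-1$ and the derivative in \eqref{eq:slope} is $\asymp1$ on $\{\V m\le ev_m\}$. For $m\ge4$ we have $p=1$, and it follows from Lemma~\ref{l:conc} and $K\le\sqrt r$. By \eqref{eq:basic},
\[
\P(\V mY\le v_me^t)\asymp t^p\qquad(1/K\le t\le1).
\]
Put $t_K=K^{-1/p}$, $\tau=\log(S/v_m)$, and $\bar\tau=\min\{1,\max\{\tau,t_K\}\}$. Then $\E_L[u_S(\V m)\mid S]\lesssim\sqrt{v_m}\,\bar\tau^{p+1}$, by \eqref{eq:basic} when $\tau\le1$ and by \eqref{eq:tail} when $\tau>1$. Since $\P(\bar\tau>t)\le e^{-\Omega(Kt^p)}$ for $t\ge t_K$, we obtain $\E\bar\tau^{p+1}\lesssim t_K^{p+1}=K^{-\gamma_m}$.

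Conversely, for large $K$ we have $\P(\tau>2t_K)=(1-O(1/K))^{K-1}\gtrsim1$. Independently, $\V m\le v_me^{t_K}$ with probability $\gtrsim t_K^{p-1}$. When both events occur, $u_S(\V m)\gtrsim\sqrt{v_m}\,t_K^2$.
\end{proof}

\paragraph{The logarithmic boundaries.}
Since $k_m\asymp\log r$,
\[
\log(X/Q_m)=\omega(k_m-K)+\gamma_m\log(K/k_m)+O(1)=(\omega+o(1))(k_m-K)+O(1).
\]
By choosing $C$ large, we can thus make $X/Q_m$ exceed any given constant when $K\le k_m-C$, and fall below any given positive constant when $K\ge k_m+C$.

\paragraph{Profiles that are not equilibria.}
Suppose that all-$m$ is an equilibrium with $m\ge2$. Then $U(0\mid m)\le W_m(K)$, so Lemma~\ref{l:sym} gives
\begin{equation}\label{eq:nec}
X\lesssim U(0\mid m)\le W_m(K)\lesssim Q_m .
\end{equation}
This rules out $K\le k_m-C$, and every larger $K$ lies in Regime~II. There, Lemma~\ref{l:long} rules out $4\le m<M$. If $m=3<M$, then \eqref{eq:nec} gives $W_3(K)=o(1)$, whereas $U(M\mid3)\ge G_3(M)\gtrsim1$. The remaining negative claims in (i) and (ii) follow from the first two rounds of deletion in the proof of Theorem~\ref{thm:main}(ii).

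\paragraph{Deviations from all-$M$.}
Let $K\ge k_M+C$. By Lemma~\ref{l:sym}, $W_M(K)\gtrsim Q_M$, while a deviation to $0$, or to $2<M$, earns $O(X)$. By Lemma~\ref{l:sym} and \eqref{eq:under}, a deviation to $3<M$ earns $O(X+e^{-\Omega(K)})$. These amounts are smaller than $W_M(K)$ when $C$ and $r$ are large. Lemma~\ref{l:long} covers all other deviations.

\paragraph{Deviations from all-$2$.}
Let $k_2+C\le K\le(1-\eps)C_2r^{3/10}$. Split according to whether $S>v_0$. Lemmas~\ref{l:asym}(ii) and~\ref{l:sym}(ii) then bound the utility of every deviation by $g_3+o(1)+O(X)$. If $K\le r^{1/8}$, this is less than $W_2(K)$, because $W_2(K)\gtrsim Q_2\to\infty$ and $X/Q_2$ is small. If $K>r^{1/8}$, then $X=o(1)$, and $W_2(K)\ge(1-o(1))(1-\eps)^{-5/3}g_3$ by Lemma~\ref{l:asym}(i).

\paragraph{Deviations from all-$0$.}
Let $K\le(1-\eps)C_0r^{1/4}$. If $K\le r^{1/8}$, then $W_0(K)\gtrsim r^{3/4}$. Lemma~\ref{l:sym}(i) bounds every deviation by $(1-\mu/2)W_0(K)+O(\sqrt r)<W_0(K)$. If $K>r^{1/8}$, then $\P(S>s^*)\le e^{-\Omega(K)}$. By Lemma~\ref{l:asym}, every deviation earns at most $(1+o(1))g_2\sqrt r$, while $W_0(K)\ge(1-o(1))(1-\eps)^{-2}g_2\sqrt r$. \qed

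\subsection{The exact equilibrium}\label{sec:exact}
The \emph{exact auction} chooses uniformly among the minimizers of \eqref{eq:loss} over nonzero vectors of nonnegative integers. It may buy from several sellers. If $\bm n$ and $\bm n'$ are minimizers at $Y_i<Y_i'$, with all else fixed, adding their optimality inequalities gives $n_i\ge n_i'$. The rule is therefore implementable, and with Myerson payments it is optimal for the buyer. Equilibria of the induced game involve no approximation.

\begin{theorem}[Uniqueness without rounding or smoothness]\label{thm:exact}
Let Assumption~\ref{a:reg} hold. For every $r>1$ and $M\ge2$, the game is solvable for all sufficiently large $K$, under both the exact auction and the rounded auction.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:exact}}
Constants may now depend on $r$ and $M$. Comparison with buying a single sample shows that the exact auction buys at most $N=A^2R+\rho$ samples in total. The rounded auction buys at most $Ar\le N$.

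Let $m<M$ be the smallest surviving size, and fix $v'\in(v_{m^+},v_m)$. Call a seller \emph{strong} if $V\le v'$ and $Y<1+\delta$, where
\[
\delta=\min\Big\{\frac{A^2}{N^2}\Big(\frac1{v'}-\frac1{v_m}\Big),\ \frac{v_m}{v'}-1\Big\}.
\]
If some seller is strong, no seller of size $m$ sells anything. In the rounded auction, the strong seller has a lower score. In the exact auction, moving one sample to the strong seller lowers the first term of \eqref{eq:loss} by at least $\delta$ and raises the second by less than $\delta$.

Suppose that $k$ rivals choose sizes above $m$. Each is strong with probability bounded away from zero. Using also the symmetry among the $K-k$ sellers of size $m$,
\[
\bar U_i(m,\bm m_{-i})\lesssim\min\{e^{-\Omega(k)},\,1/(K-k)\}.
\]

Now let seller $i$ choose $M$. For a constant $p_0\in(0,1/2]$, define $\hat v$ and $\hat c$ by $\P(\V M<\hat v)=F(\hat c)=p_0/(k+1)$. Take $p_0$ small enough that, for every $k\ge0$, we have $y(\hat c)<1+\delta$, and $\hat v$ lies below $v'$ and below the floor of every size less than $M$.

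With probability at least $(1-p_0/(k+1))^{2k}\ge1/4$, all $k$ of those rivals have $V_j\ge\hat v$ and $c_j\ge\hat c$. Suppose also that $V_i<\hat v$ and $c_i<\hat c$. Then $i$ is strong, and it has a strictly lower $V$ and a weakly lower $Y$ than each of those rivals. In either auction it is the only supplier and sells at least one sample. Hence
\[
\bar U_i(M,\bm m_{-i})\ge\frac{p_0}{4(k+1)}\int_{c_{\min}}^{\hat c}F(c)\,dc\gtrsim(k+1)^{-3}.
\]
This exceeds the exponential bound once $k$ is at least some constant $k_0$. For $k<k_0$, it exceeds the bound $O(1/(K-k))$ when $K$ is large. So $M$ strictly dominates $m$, and induction on $m$ completes the proof. \qed

\section{Conclusion}
The number of sellers needed to force maximal disclosure stays bounded as the cap on free samples grows. For a large quality ratio $r$ and $M\ge3$, order $\log r$ sellers sustain maximal disclosure, but about $C_2r^{3/10}$ are needed to exclude every other equilibrium. The obstacle is the equilibrium with two-sample trials, which screen out poor data while leaving the buyer doubtful enough to place a large order.

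Two questions remain. Our thresholds concern the rounded auction with smooth costs; for the exact auction we have proved solvability without a rate. Our constants are also asymptotic in $r$, and good numerical bounds at moderate quality ratios would be useful.

\end{document}
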